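# Approximate Extended Formulations: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shifted unique disjointness matrix $M_\rho$ has entries $(1-|a\cap b|)^2+\rho-1$, where $a$ and $b$ range over the subsets of $[n]$. Braun, Fiorini, Pokutta and Steurer used its nonnegative rank to show that small linear programs cannot approximate the universal stable set problem within a factor $\rho$. Later work identified $n/\rho$ as the order of the exponent, but not its value.

We determine the value. For every fixed $\rho>1$, the nonnegative rank of $M_\rho$ is $e^{(c(\rho)+o(1))n}$, where
$$c(\rho)=\max_{\tau\ge1}\ \frac1{1+\tau}\int_1^\tau\ln\frac{\rho t^2}{\rho t^2-1}\,dt .$$
The base $e^{c(\rho)}$ tends to $4/3$ as $\rho\downarrow1$, although the unshifted matrix has nonnegative rank at least $(3/2)^n$. We then show that, for $\rho\to\infty$ with $\rho=o(n/\log n)$, the smallest $\rho$-approximate extended formulation of the universal stable set problem, over all graphs with vertices in $[n]$, has size
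$$\exp\big((3-2\sqrt2+o(1))\,n/\rho\big).$$

## 1 Introduction

### 1.1 Context

Let $P\subseteq Q$ be polyhedra containing $0$, and let $\rho\ge1$. A *$\rho$-approximate extended formulation* of $P$ w.r.t. $Q$ is a polyhedron with a linear image between $P$ and $\rho Q$. Its size is its number of inequalities, and $\mathrm{xc}_\rho(P,Q)$ is the least possible size.

We identify sets with their characteristic vectors and take $P=\mathrm{COR}(n)=\mathrm{conv}\{bb^\intercal\mid b\subseteq[n]\}$. A graph $G$ with $V(G)\subseteq[n]$ defines the objective function
$$\sum_{v\in V(G)}x_{vv}-\sum_{uv\in E(G)}(x_{uv}+x_{vu}),$$
whose maximum over $P$ is the stability number $\alpha(G)$. For a family $\mathcal G$ of such graphs, let $Q_{\mathcal G}$ be the set of points at which the objective function of each $G\in\mathcal G$ is at most $\alpha(G)$.

The family of all graphs gives the *universal stable set problem*. The complete graphs give the pair studied by Braun et al. [2012], whose slack matrix after dilation is, up to one constant row,
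$$M_\rho(a,b)=(1-|a\cap b|)^2+\rho-1 .$$
That manuscript defines the universal problem with $V(G)=[n]$. We allow $V(G)\subseteq[n]$, as the journal version [Braun et al., 2015] does for the complementary clique problem. Our lower bounds use this freedom.

### 1.2 Previous Work

Braun et al. [2012] proved $\mathrm{rank}_+M_\rho=2^{\Omega(n)}$ for fixed $\rho$, and a super-polynomial bound for $\rho=O(n^{1/3-\varepsilon})$. The journal version replaces $1/3$ by $1/2$. Braverman and Moitra [2013] obtained $2^{\Omega(n/\rho)}$. Braun and Pokutta [2016] gave the explicit bound $2^{n/(8\rho)}$ through common information, an approach developed further by Braun et al. [2017]. In the other direction, cutting $[n]$ into $\rho$ parts gives formulations of size $O(\rho2^{n/\rho}+n^2)$ for integer $\rho$. We know of no $\rho>1$ for which matching bounds on the exponent were available.

For $\rho=1$, Kaibel and Weltge [2015] proved the lower bound $(3/2)^n$. Sergeev [2026] showed that this is tight, up to a polynomial factor, for the rectangle covering number of the partial unique disjointness matrix. Pelleriti and Pokutta [2026] proved exponential lower bounds at every constant factor even for one fixed graph with 0/1 weights, without determining the exponent.

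In communication complexity, Göös and Watson [2016] found the order of the complexity of disjointness for all acceptance probabilities. Braverman et al. [2013] found its leading constant, about $0.4827$ bits per element, for vanishing error. Their work is the model for ours, although nonnegative factorizations are more general than protocols and lead to a different constant.

We borrow several ideas.

- The lower bound uses the direct sum argument for internal information of Barak et al. [2013]. It also uses a Jensen argument of Kaced et al. [2018] and Romashchenko and Zimand [2019].
- The approximate factorization is related to the compression into zero-communication protocols of Kerenidis et al. [2015].
- Viewing factorizations as randomized processes is due to Faenza et al. [2015].
- For general graphs we use a container argument in the manner of Kleitman and Winston [1982], followed by the clique removal of Halldórsson and Radhakrishnan [1994]. Bansal et al. [2019] use a similar reduction to bounded degree in exponential-time algorithms.

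### 1.3 Contribution

Put $\lambda:=3-2\sqrt2\approx0.1716$ and, for $\rho\ge1$,
$$c(\rho):=\max_{\tau\ge1}\ \frac1{1+\tau}\int_1^\tau\ln\frac{\rho t^2}{\rho t^2-1}\,dt. \tag{1}$$

- For every fixed $\rho>1$, we prove $\mathrm{rank}_+M_\rho=e^{(c(\rho)+o(1))n}$ (Theorem 7). For $\rho=2$, the bounds above place the base between $1.044$ and $1.415$. Its value is about $1.106$.
- The exponent is discontinuous at $\rho=1$. Every fixed positive shift brings the nonnegative rank from at least $(3/2)^n$ to below $(4/3)^n$, for large $n$.
- For $\rho\to\infty$ with $\rho=o(n/\log n)$, the universal stable set problem has $\rho$-approximate extension complexity $e^{(\lambda+o(1))n/\rho}$ (Theorem 10). In this range, arbitrary graphs have the same leading exponent as complete graphs.

Information-theoretic compression gives only approximate factorizations, while an extended formulation needs an exact one. The main step in our upper bounds closes this gap at no cost in the exponent. The upper bounds are existence statements, and we make no claim about constructing the formulations efficiently.

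### 1.4 Outline

Section 2 determines the exponent when the entries are prescribed only through inequalities. Section 3 turns the approximate factorizations into exact ones, first for graphs of small stability number and then for all graphs. Section 4 lists open questions.

## 2 The Exact Exponent for Perturbed Disjointness

In this section, rows and columns are indexed by subsets of a ground set, and all logarithms are natural. We prove two lemmas that match each other.

**Lemma 1.** *Let $\rho\ge1$, and let $X$ be a $2^n\times2^n$ matrix with entries in $[0,C]$. Suppose that $X(a,b)\ge1$ if $a\cap b=\emptyset$, and $X(a,b)\le1-1/\rho$ if $|a\cap b|=1$. Then*
$$\mathrm{rank}_+X\ \ge\ \frac{e^{c(\rho)n}}{C^2(n+1)^2}.$$

**Lemma 2.** *Let $\rho>1$ and $0<\varepsilon<1$. For all large $m$ there is a $2^m\times2^m$ matrix $X$ of nonnegative rank at most $e^{(c(\rho)+\varepsilon)m}$ such that $1-\varepsilon\le X(a,b)\le1$ if $a\cap b=\emptyset$, and $0\le X(a,b)\le1-1/\rho$ otherwise.*

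We first record some properties of $c$. Write $s=\rho^{-1/2}$ and
$$\phi(x):=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),\qquad J_s(p,q):=p\,\phi(s)-(1-q)\,\phi\Big(\frac{sp}{1-q}\Big),$$
where $p,q\in[0,1)$ and $p+q\le1$. The derivative of $2t\phi(s/t)$ with respect to $t$ is $\ln(1-s^2/t^2)$. Substituting $p=1/(1+\tau)$ in (1) therefore gives
$$c(\rho)=\max_{0\le p\le1/2}2J_s(p,p).$$
In particular, $c$ is continuous on $[1,\infty)$. By (1), it is strictly decreasing.

The function $\phi$ is convex with $\phi(0)=0$, so $J_s$ is nonnegative and concave. Hence
$$J_s(p,q)+J_s(q,p)\le 2J_s\Big(\frac{p+q}2,\frac{p+q}2\Big)\le c(\rho). \tag{2}$$

For $\rho>1$, the integrand in (1) lies between $1/(\rho t^2)$ and $1/((\rho-1)t^2)$. The maximum of $(\tau-1)/(\tau(\tau+1))$ is $\lambda$, attained at $\tau=1+\sqrt2$. Thus
$$\frac\lambda\rho\le c(\rho)\le\frac\lambda{\rho-1}. \tag{3}$$

Finally, the concave function $\int_1^\tau\ln\frac{t^2}{t^2-1}\,dt-(1+\tau)\ln\frac43$ and its derivative both vanish at $\tau=2$. So $c(1)=\ln(4/3)$.

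*Proof of Lemma 1.* Let $X(a,b)=\sum_{j=1}^rf_j(a)g_j(b)$ with nonnegative factors.

*Step 1: Normalization.* For $k+l\le n$, let $x_{kl}\ge1$ be the average of $X$ over disjoint pairs of sizes $k$ and $l$. For each tuple $u=(\pi,j,k,l)$, where $\pi$ is a permutation of $[n]$, put
$$F_u(a):=\frac{\mathbf 1[|a|=k]\,f_j(\pi a)}{n!\,x_{kl}},\qquad G_u(b):=\mathbf 1[|b|=l]\,g_j(\pi b).$$
The matrix $Y(a,b):=\sum_uF_u(a)G_u(b)$ equals $1$ on disjoint pairs. It is at most $1-1/\rho$ when $|a\cap b|=1$, and at most $C$ everywhere. Each of its terms is at most $C/n!$.

Let $\tau>1$ attain the maximum in (1), and put $p=1/(1+\tau)$. Choose the pairs $(a_i,b_i)$ independently, equal to $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $p$, $p$, $1-2p$. Then choose $U$ with $\mathbb P[U=u\mid a,b]=F_u(a)G_u(b)$. We have $H(U)\le\ln(n!\,r(n+1)^2)$ and $H(U\mid a,b)\ge\ln(n!/C)$. Hence
$$I(U;a,b)\le\ln\big(rC(n+1)^2\big).$$

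*Step 2: Passing to internal information.* We have
$$I(U;a,b)-I(U;a)-I(U;b)=\mathbb E\ln\frac{F_U(a)\,G_U(b)\,\mathbb P(U)}{\mathbb P(U\mid a)\,\mathbb P(U\mid b)}.$$
The logarithm is a function of $(U,a)$ plus a function of $(U,b)$. Its expectation is therefore unchanged if we use the distribution $\mathbb P(u)\mathbb P(a\mid u)\mathbb P(b\mid u)$. Under that distribution, Jensen's inequality bounds it by
$$\ln\sum_{u,a,b}\mathbb P(a)\mathbb P(b)F_u(a)G_u(b)\le\ln C .$$
Since $I(U;a\mid b)+I(U;b\mid a)=2I(U;a,b)-I(U;a)-I(U;b)$, we obtain
$$I(U;a\mid b)+I(U;b\mid a)\le\ln\big(rC^2(n+1)^2\big). \tag{4}$$

*Step 3: Reduction to one coordinate.* Put $Z_i=(a_{<i},b_{>i})$ and $V_i=(U,Z_i)$. By the chain rule and the independence of the coordinates,
$$I(U;a\mid b)=\sum_iI(U;a_i\mid b,a_{<i})\ge\sum_iI(U;a_i\mid b_i,Z_i)=\sum_iI(V_i;a_i\mid b_i).$$
Expanding $b$ in the opposite order gives $I(U;b\mid a)\ge\sum_iI(V_i;b_i\mid a_i)$. By (4), it suffices to prove for each $i$ that
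$$I(V_i;a_i\mid b_i)+I(V_i;b_i\mid a_i)\ge c(\rho). \tag{5}$$

For $x,y\in\{0,1\}$ define
$$W_{xy}(u,z):=\mathbb P[Z_i=z]\ \mathbb E\big[F_u(a_{<i},x,a_{>i})\,G_u(b_{<i},y,b_{>i})\ \big|\ Z_i=z\big].$$
Given $Z_i$, the vectors $a_{>i}$ and $b_{<i}$ are independent. Thus $W_{00}W_{11}=W_{10}W_{01}$ pointwise. For $(x,y)\ne(1,1)$, the function $W_{xy}$ is the distribution of $V_i$ given $(a_i,b_i)=(x,y)$. The total mass of $W_{11}$ is an average of values of $Y$ at pairs with one common element, so it is at most $1-1/\rho$.

*Step 4: The inequality for one coordinate.* For $t\ge1$ put
$$A_t:=\frac{W_{10}+(t-1)W_{00}}t,\qquad B_t:=\frac{W_{01}+(t-1)W_{00}}t .$$
The function $h(t):=tH(A_t)-H(W_{10})-(t-1)H(W_{00})$ is continuous and vanishes at $t=1$. For $t>1$ its derivative is the relative entropy $\mathrm{KL}(W_{00}\|A_t)$. Because $\mathbb P[b_i=0]=p\tau$ and $\mathbb P[a_i=1\mid b_i=0]=1/\tau$, we have $I(V_i;a_i\mid b_i)=p\,h(\tau)$. The same holds with $a$ and $b$ exchanged. So the left side of (5) equals
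$$p\int_1^\tau\big(\mathrm{KL}(W_{00}\|A_t)+\mathrm{KL}(W_{00}\|B_t)\big)\,dt .$$
By Jensen's inequality, the integrand is at least $-\ln\sum A_tB_t/W_{00}$, where the sum runs over the support of $W_{00}$. On this support,
$$t^2A_tB_t/W_{00}=W_{11}+(t-1)(W_{10}+W_{01})+(t-1)^2W_{00}.$$
The right side has total mass at most $1-1/\rho+2(t-1)+(t-1)^2=t^2-1/\rho$. The integrand is therefore at least $\ln\frac{\rho t^2}{\rho t^2-1}$, which proves (5). □

The matching construction starts from a product factorization of $(1-s^2)^{|a\cap b|}$. It saves rank by merging many rank-one terms into one. Merging creates unwanted cross terms, and we merge as many terms as these allow.

*Proof of Lemma 2.* By continuity, choose $s\in(\rho^{-1/2},1)$ with $c(s^{-2})\le c(\rho)+\varepsilon/2$. Choose $0<\zeta\le\varepsilon/6$ with $1-s^2+2\zeta\le1-1/\rho$.

We treat separately each of the $(m+1)^2$ blocks given by $|a|=pm$ and $|b|=qm$. If $pq=0$ we use the all-ones block, and if $p+q>1$ we use the zero block. So assume $p,q>0$ and $p+q\le1$. All estimates below are uniform in $p$ and $q$.

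*Step 1: Truncated products.* Let $\sigma\in\{\pm1\}^m$ be uniform. Write $\sigma(a)=\sum_{i\in a}\sigma_i$, $\bar a=[m]\setminus a$ and $\xi=m^{2/3}$. Define
$$f_\sigma(a):=\mathbf 1\big[\sigma(a)\le spm+\xi,\ \ \sigma(\bar a)\le-sqm+\xi\big]\prod_{i\in a}(1+s\sigma_i),$$
$$g_\sigma(b):=\mathbf 1\big[\sigma(b)\ge-sqm-\xi,\ \ \sigma(\bar b)\ge spm-\xi\big]\prod_{i\in b}(1-s\sigma_i).$$
Dropping the indicators shows that $\mathbb E[f_\sigma(a)g_\sigma(b)]\le(1-s^2)^{|a\cap b|}$.

If $a$ and $b$ are disjoint, the two products together form the density of a product measure. Under it, $\sigma_i$ has mean $s$ on $a$, mean $-s$ on $b$, and mean $0$ elsewhere. Chebyshev's inequality then gives $\mathbb E[f_\sigma(a)g_\sigma(b)]\ge1-4m^{-1/3}$.

Let $\hat f$ be the maximum and $\bar f\in(0,1]$ the mean of $f_\sigma(a)$ over $\sigma$. Neither depends on the choice of $a$ within the block. Define $\hat g$ and $\bar g$ likewise. The first condition in the indicator gives
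$$\hat f\le e^{pm\phi(s)+O(\xi)}.$$
The product has mean $1$ and is independent of $\sigma(\bar a)$. So the second condition and the Chernoff bound give
$$\bar f\le e^{-(1-p)m\,\phi(sq/(1-p))+O(\xi)}.$$
Here we use that $\phi$ is Lipschitz on $[0,s]$. The symmetric bounds hold for $g$. Consequently
$$\hat f\bar g\le e^{mJ_s(p,q)+O(\xi)},\qquad\hat g\bar f\le e^{mJ_s(q,p)+O(\xi)}. \tag{6}$$

*Step 2: Merging.* Put $T=\lceil\zeta/(\bar f\bar g)\rceil$, so that $(T-1)\bar f\bar g\le\zeta\le T\bar f\bar g\le2$. For independent copies $\sigma^1,\dots,\sigma^T$ of $\sigma$, define the random matrix of rank at most one
$$Y(a,b):=\frac1T\,\min\Big\{\sum_jf_{\sigma^j}(a),\ \hat f+\frac{T\bar f}\zeta\Big\}\ \min\Big\{\sum_jg_{\sigma^j}(b),\ \hat g+\frac{T\bar g}\zeta\Big\}.$$
Expanding the product of the two sums gives
$$\mathbb EY(a,b)\le(1-s^2)^{|a\cap b|}+\zeta .$$

For a lower bound, let $\mathcal E_j$ be the event that
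$$\sum_{k\ne j}f_{\sigma^k}(a)\le T\bar f/\zeta\quad\text{and}\quad\sum_{k\ne j}g_{\sigma^k}(b)\le T\bar g/\zeta .$$
It is independent of $\sigma^j$, and has probability at least $1-2\zeta$ by Markov's inequality. If some $\mathcal E_j$ occurs, both minima equal their first arguments. Thus $TY(a,b)\ge\sum_jf_{\sigma^j}(a)g_{\sigma^j}(b)\mathbf 1[\mathcal E_j]$. For disjoint pairs and large $m$, this gives $\mathbb EY(a,b)\ge1-3\zeta$.

Every entry of $Y$ is at most
$$K:=\zeta^{-1}\big(\hat f\bar g+2/\zeta\big)\big(\hat g\bar f+2/\zeta\big).$$
By (6), (2) and $J_s\ge0$, we have $K\le e^{c(s^{-2})m+O(\xi)}$.

*Step 3: Sampling.* Average $\lceil10Km/\zeta^2\rceil$ independent copies of $Y$. Each entry of $Y$ has variance at most $2K$. By Bernstein's inequality, a given entry of the average differs from its mean by more than $\zeta$ with probability at most $2e^{-2m}$. There are at most $4^m$ entries, so some outcome has no such deviation.

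This outcome lies in $[1-4\zeta,1+2\zeta]$ on disjoint pairs, and is at most $1-1/\rho$ on the other pairs. Divide it by $1+2\zeta$. The blocks together have nonnegative rank at most $e^{c(s^{-2})m+o(m)}$, as required. □

## 3 Approximate Extended Formulations

### 3.1 The Basics

From now on, rows are indexed by graphs $G$ with $V(G)\subseteq[n]$, and columns by sets $b\subseteq[n]$. For $R\subseteq V(G)$ put
$$w_R(b):=|b\cap R|-2\,|E(G[b\cap R])|,\qquad S_\rho(G,b):=\rho\,\alpha(G)-w_{V(G)}(b).$$
Deleting one end of each edge shows that $w_R(b)\le\alpha(G[b\cap R])$.

The rows of $S_\rho$ indexed by $\mathcal G$ form a slack matrix of the pair $\mathrm{COR}(n),\rho Q_{\mathcal G}$. We use the factorization theorem of Yannakakis [1991] in the form of Braun et al. [2015, Theorem 1]: if a slack matrix of a pair of nested polyhedra has nonnegative rank $r$, then the smallest extended formulation of the pair has size $r$ or $r-1$. It therefore suffices to estimate nonnegative ranks. The row of $S_\rho$ for the complete graph on $a\ne\emptyset$ is $M_\rho(a,\cdot)$. The row of the graph with no vertices is zero and can be ignored.

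Call a function of $b$ *$\ell$-local* if it is a sum of nonnegative functions, each depending on at most $\ell$ bits of $b$. Call a matrix $\ell$-local if all its rows are. Each row of such a matrix is a nonnegative combination of conjunctions of at most $\ell$ literals. Its nonnegative rank is thus at most $(2n+1)^\ell$.

The next lemma is our source of exact factorizations. Products of matrices are entrywise.

**Lemma 3.** *Consider a finite rooted tree in which each node $\nu$ carries a matrix $\Phi_\nu$, and each non-root node $\omega$ carries a nonnegative matrix $p_\omega$ of rank at most one. Suppose that for every node $\nu$,*
$$\Phi_\nu=\Delta_\nu+\sum_{\omega\text{ child of }\nu}p_\omega\,(\Delta'_\omega+\Phi_\omega), \tag{7}$$
*where all $\Delta_\nu$ and $\Delta'_\omega$ are $\ell$-local. Call $\nu$ reachable if the product $\pi_\nu$ of the matrices $p_\omega$ on the path from the root to $\nu$ is nonzero. Then $\mathrm{rank}_+\Phi_{\rm root}$ is at most $(2n+1)^\ell$ times the number of reachable nodes.*

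*Proof.* Put $\Delta'_{\rm root}=0$. Unrolling (7) gives $\Phi_{\rm root}=\sum_\nu\pi_\nu(\Delta_\nu+\Delta'_\nu)$. Each $\pi_\nu$ is nonnegative of rank at most one, so multiplying by it does not increase nonnegative rank. □

In both applications the $p_\omega$ are transition probabilities of a random process. Then (7) says that the potential $\Phi$ is a supermartingale whose decrements have local certificates.

The processes delete vertices, and the next lemma accounts for the deletions.

**Lemma 4.** *Let $I\subseteq A\subseteq R\subseteq V(G)$. Let $D\subseteq R$ consist of vertices with a neighbor in $I$, and put $R'=R\setminus(A\cup D)$. There is a 2-local function that equals $w_{R'}(b)+w_A(b)-w_R(b)$ for all $b\supseteq I$.*

*Proof.* The expression equals $2\sum_{uv}b_ub_v-\sum_{v\in D\setminus A}b_v$. The first sum runs over the edges of $G[R]$ that lie neither within $A$ nor within $R'$. For each $v\in D\setminus A$, choose a neighbor $u\in I$ and replace $b_v$ by $b_ub_v$. The chosen edges are distinct and occur in the first sum. □

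We also need the standard splitting argument.

**Lemma 5.** *Let $L$ be a positive integer, $\rho'\ge L\rho$ and $n'=\lceil n/L\rceil$. Suppose that, on ground set $[n']$, the rows of $S_\rho$ with $\alpha(G)\le k$ have nonnegative rank at most $r$. Then, on ground set $[n]$, the rows of $S_{\rho'}$ with $\alpha(G)\le k$ have nonnegative rank at most $Lr+n^2$.*

*Proof.* Split $[n]$ into $L$ parts of size at most $n'$, and let $G_i$ be the subgraph of $G$ induced by part $i$. Then
$$S_{\rho'}(G,b)=\sum_iS_\rho(G_i,b)+\Big(\rho'\alpha(G)-\rho\sum_i\alpha(G_i)\Big)+2\sum_{uv}b_ub_v,$$
where $uv$ runs over the edges between different parts. The middle term is nonnegative and independent of $b$. □

### 3.2 The Case of the Correlation Polytope

We apply the matrix of Lemma 2 to successive blocks of constant size, using it as a test for intersection. The test occasionally raises a false alarm. A small extra term in the potential absorbs these errors exactly.

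**Lemma 6.** *For every $\rho>1$ and $\eta>0$ there is $\kappa>0$ such that, for large $n$, the rows of $S_\rho$ with $\alpha(G)\le\kappa n$ have nonnegative rank at most $e^{(c(\rho)+\eta)n}$.*

*Proof.* Put $\delta=\eta/6$ and $\varepsilon=\min\{\delta,4^{-1/\delta}\}$. Choose $\rho_0\in(1,\rho)$ with $c(\rho_0)\le c(\rho)+\delta$. Fix $m\ge\max\{2,1/\delta\}$ so large that Lemma 2, applied to $\rho_0$ and $\varepsilon$, gives a matrix
$$X(a,b)=\sum_{j=1}^rf_j(a)g_j(b),\qquad r\le e^{(c(\rho)+2\delta)m},$$
with nonnegative factors. Put $\kappa=\delta/m$ and $N=\lceil n/m\rceil$. Split $[n]$ into blocks $B_1,\dots,B_N$ of size at most $m$, and identify each block with a subset of $[m]$.

*The process.* A node at depth $t$ has a counter $k$ of false alarms. It also has a set $R\subseteq V(G)\cap(B_{t+1}\cup\dots\cup B_N)$, which depends on the node and on $G$ but not on $b$. At the root, $k=0$ and $R=V(G)$. The node is a leaf if $t=N$ or $k\ge\delta N$. Otherwise put $B=B_{t+1}$ and $A=R\cap B$. There are two kinds of children.

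- For each $j\in[r]$ there is a *quiet* child, with $p_\omega=f_j(A)\,g_j(b\cap B)$. Here we put $I=\emptyset$.
- For each pair $a',b'\subseteq B$ there is an *alarm* child, with
$$p_\omega=(1-X(a',b'))\,\mathbf 1[A=a']\,\mathbf 1[b\cap B=b'].$$
Here $I$ is a fixed maximum stable set of $G[A\cap b']$. The alarm is *false* if $a'\cap b'=\emptyset$, and then $k$ increases by one.

In either case the child's set $R'$ arises from $R$ by deleting $A$ and all neighbors of $I$. The matrices $p_\omega$ have rank at most one and sum to the all-ones matrix. Also $I\subseteq b$ whenever $p_\omega(G,b)>0$.

*The potential.* Define
$$\Phi_\nu:=\rho_0\,\alpha(G[R])-w_R(b)+\Psi_\nu,\qquad\Psi_\nu:=n\,2^{-N-t}\varepsilon^{-k}.$$
At a leaf with $t=N$, the set $R$ is empty. At a leaf with $k\ge\delta N$, we have $\varepsilon^{-k}\ge4^N$ and hence $\Psi_\nu\ge n$. Since $n-w_R(b)$ is 2-local, $\Phi_\nu$ is 2-local at every leaf.

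At an inner node, let $\Delta'_\omega$ be the function of Lemma 4 plus
$$\rho_0\big(\alpha(G[R])-\alpha(G[R'])-|I|\big).$$
This term is nonnegative because $I$ can be added to any stable set of $G[R']$. We have $\sum_\omega p_\omega|I|=(1-X(A,b\cap B))\,\alpha(G[A\cap b])$. So (7) holds with
$$\Delta_\nu=\Big[\rho_0\big(1-X(A,b\cap B)\big)\,\alpha(G[A\cap b])-w_A(b)\Big]+\Big[\Psi_\nu-\sum_\omega p_\omega\Psi_\omega\Big].$$

The first bracket vanishes if $A\cap b=\emptyset$. Otherwise $\rho_0(1-X(A,b\cap B))\ge1$, so the bracket is nonnegative. The probability of a false alarm is at most $\varepsilon$ for every $(G,b)$. Hence
$$\sum_\omega p_\omega\Psi_\omega\le\tfrac12\Psi_\nu\,(1+\varepsilon\cdot\varepsilon^{-1})=\Psi_\nu,$$
and the second bracket is nonnegative too. Both brackets depend on $b$ only through $b\cap B$. Thus $\Delta_\nu$ is $m$-local.

*The size.* Suppose that $\pi_\nu(G,b)>0$. Each alarm on the path to $\nu$ that is not false decreases $\alpha(G[R])$. There are therefore at most $\kappa n\le\delta N$ such alarms, and there are at most $\delta N+1$ false ones. The number of reachable nodes is at most
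$$(N+1)\,2^N\,r^N\,4^{m(2\delta N+1)}\le\exp\big((c(\rho)+2\delta+5\delta\ln2)\,n+o(n)\big).$$
As $2+5\ln2<6$, Lemma 3 gives the required bound for $\Phi_{\rm root}$ with room to spare. Finally,
$$S_\rho-\Phi_{\rm root}=(\rho-\rho_0)\,\alpha(G)-n2^{-N}.$$
For large $n$ and $\alpha(G)\ge1$, this is nonnegative and independent of $b$. It adds at most one to the nonnegative rank. □

**Theorem 7.** *For all $n\ge1$ and $\rho\ge1$,*
$$\mathrm{rank}_+M_\rho\ge e^{c(\rho)n}/(n+1)^6. \tag{8}$$
*For every fixed $\rho>1$,*
$$\mathrm{rank}_+M_\rho=e^{(c(\rho)+o(1))n}.$$
*For fixed $\rho>1$, the same asymptotic formula holds for $\mathrm{xc}_\rho(\mathrm{COR}(n),Q_{\mathcal G})$ whenever $\mathcal G$ contains all complete graphs on subsets of $[n]$ and $\max_{G\in\mathcal G}\alpha(G)=o(n)$.*

*Proof.* The matrix $M_\rho/\rho$ satisfies the hypotheses of Lemma 1 with $C=n^2$. This gives (8). The upper bounds follow from Lemma 6, since complete graphs have stability number $1$ and the row $a=\emptyset$ adds at most one to the rank. □

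For $\rho>1$ we have $c(\rho)<c(1)=\ln(4/3)$. Together with the bound $\mathrm{rank}_+M_1\ge(3/2)^n$ of Kaibel and Weltge [2015], this gives the discontinuity announced in the introduction.

### 3.3 The Universal Stable Set Problem

It remains to treat graphs whose stability number is linear in $n$. For these we can afford an additive error proportional to $n$, and we show that they contribute nothing to the leading exponent when $\rho$ is large.

We use the following theorem of Shearer [1995]. For fixed $h$ and large $d$, every $K_h$-free graph with $N$ vertices and maximum degree at most $d$ has a stable set of size $\Omega_h\big(N\log d/(d\log\log d)\big)$.

**Lemma 8.** *Let $0<\beta\le1$ and $h=\lceil2/\beta\rceil$. If $d$ is large enough in terms of $\beta$, and $G[R]$ has maximum degree less than $d$, then $\beta d\,\alpha(G)-w_R(b)$ is $h$-local.*

*Proof.* Take a maximal collection of disjoint $h$-cliques in $G[R]$, and let $R_0$ be the set of uncovered vertices. Since $|R|\le d\,\alpha(G)$, there are at most $\beta d\,\alpha(G)/2$ cliques. Shearer's theorem gives $|R_0|\le\beta d\,\alpha(G)/2$ for large $d$.

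The function in question is now the sum of a nonnegative constant and the following terms: $(1-|b\cap C|)^2$ for each chosen clique $C$, then $1-b_v$ for each $v\in R_0$, and $2b_ub_v$ for each edge of $G[R]$ not inside a chosen clique. □

**Lemma 9.** *For every $0<\gamma<1$ there is $\rho_*$ such that, for every fixed $\rho\ge\rho_*$ and all large $n$, the matrix*
$$\gamma n+\gamma\rho\,\alpha(G)-w_{V(G)}(b),$$
*with rows indexed by all graphs with vertices in $[n]$, has nonnegative rank at most $e^{\gamma n/\rho}$.*

*Proof.* Choose $\theta\le\gamma/5$ with $1/\theta$ a positive integer. Put $L=\lceil\rho/\theta^3\rceil$, $d=2L/\theta$ and $\beta=\gamma\theta^4/4$. For $\rho\ge1$ we have $\beta d\le\gamma\rho$. Choose $\rho_*\ge1$ so that Lemma 8 applies to $\beta$ and $d$ whenever $\rho\ge\rho_*$. We assume that $L$ divides $n$. The estimates below leave room for enlarging the ground set by fewer than $L$ elements.

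By Carathéodory's theorem, there is a random subset of $[n]$ of size $n/L$ that takes at most $n^2+1$ values and has the same one- and two-element inclusion probabilities as a uniform one. Call it $\mathbf T$. For every $Z\subseteq[n]$ with $|Z|\le L$, inclusion-exclusion gives
$$\mathbb P[\mathbf T\cap Z\ne\emptyset]\ge\frac{|Z|}L-\frac{|Z|^2}{2L^2}\ge\frac{|Z|}{2L}. \tag{9}$$

*The process.* All leaves have depth $1/\theta^2$. Each node has a set $R\subseteq V(G)$ that depends on the node and on $G$. At the root, $R=V(G)$.

At an inner node, build $A\subseteq R$ greedily. Add vertices $u$ one at a time, and give each a set $\Gamma(u)$ of $d$ neighbors in $R$, subject to no vertex lying in more than $L$ of these sets. Stop when no further vertex can be added. For $v\in R$ put $Z_v=\{u\in A\mid v\in\Gamma(u)\}$.

The children are the pairs $(T,b')$, where $T$ is a value of $\mathbf T$ and $b'\subseteq T$. For such a child put
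$$p_\omega=\mathbb P[\mathbf T=T]\ \mathbf 1[b\cap T=b'],\qquad I=A\cap b',\qquad D=\bigcup_{u\in I}\Gamma(u),\qquad R'=R\setminus(A\cup D).$$

*The leaves.* Call $R$ *sparse* if deleting at most $3\theta n$ vertices from it leaves a graph of maximum degree less than $d$. Subsets of sparse sets are sparse.

Suppose that $|A|\le\theta^2n$ at some node. The set $W=\{v\in R\mid|Z_v|=L\}$ then has at most $d|A|/L\le2\theta n$ elements. By the stopping rule, $G[R\setminus(A\cup W)]$ has maximum degree less than $d$. So $R$ is sparse.

No path can delete more than $\theta^2n$ vertices in each of its $1/\theta^2$ steps. Therefore $R$ is sparse at every leaf.

*The potential.* Define
$$\Phi_\nu:=\theta|R|+3\theta n+\gamma\rho\,\alpha(G)-w_R(b).$$
At a leaf, partition $R$ into a set $R_1$ of size at most $3\theta n$ and a set $R_2$ inducing maximum degree less than $d$. The functions $3\theta n-w_{R_1}$ and $w_{R_1}+w_{R_2}-w_R$ are 2-local. By Lemma 8, $\gamma\rho\,\alpha(G)-w_{R_2}$ is $\lceil2/\beta\rceil$-local. Hence so is $\Phi_\nu$.

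At an inner node, let $\Delta'_\omega$ be the function of Lemma 4 plus $\theta(|R|-|R'|-|D|)\ge0$. Then (7) holds with $\Delta_\nu=\theta\sum_\omega p_\omega|D|-w_A(b)$. Since $\sum_{v\in R}|Z_v\cap b|=d\,|A\cap b|$, this equals
$$\sum_{v\in R}\Big(\theta\,\mathbb P[\mathbf T\cap Z_v\cap b\ne\emptyset]-\frac{|Z_v\cap b|}d\Big)+2\,|E(G[A\cap b])|.$$
Each summand depends on at most $L$ bits of $b$. It is nonnegative by (9), because $\theta/(2L)=1/d$. So $\Delta_\nu$ is $L$-local.

*The size.* The tree has at most $2\big((n^2+1)2^{n/L}\big)^{1/\theta^2}$ nodes, and the locality is independent of $n$. By Lemma 3,
$$\ln\mathrm{rank}_+\Phi_{\rm root}\le\theta n/\rho+O(\log n).$$
The matrix in the statement exceeds $\Phi_{\rm root}$ by $\gamma n-\theta|V(G)|-3\theta n$, which is nonnegative and independent of $b$. □

**Theorem 10.** *Let $\mathcal G$ be the family of all graphs with vertices in $[n]$. If $\rho=\rho(n)\to\infty$ and $\rho=o(n/\log n)$, then*
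$$\mathrm{xc}_\rho(\mathrm{COR}(n),Q_{\mathcal G})=\exp\big((3-2\sqrt2+o(1))\,n/\rho\big).$$
*The same formula holds for $\mathrm{rank}_+M_\rho$.*

*Proof.* The lower bounds follow from (8) and (3), because $\log n=o(n/\rho)$. It remains to bound $\mathrm{rank}_+S_\rho$ from above.

Fix $\eta>0$. By (3), choose $\rho_0>1$ with $c(\rho_0)\le(\lambda+\eta)/\rho_0$. Let $\kappa$ be given by Lemma 6 for $\rho_0$ and the error $\eta/\rho_0$. Put $\gamma=\min\{\kappa/2,\lambda\}$. Choose an integer $L$ so large that $\rho_1:=L\rho_0$ is at least the threshold $\rho_*$ of Lemma 9. We divide the rows of $S_{\rho_1}$ into two groups.

By Lemmas 5 and 6, the rows with $\alpha(G)\le\kappa n/L$ have nonnegative rank at most
$$L\,e^{(\lambda+2\eta)\lceil n/L\rceil/\rho_0}+n^2 .$$

Every other row satisfies $\rho_1\alpha(G)\ge\kappa n\ge2\gamma n$. As $\gamma\le1/2$, it follows that $\rho_1\alpha(G)\ge\gamma n+\gamma\rho_1\alpha(G)$. By Lemma 9, these rows have nonnegative rank at most $e^{\lambda n/\rho_1}+1$.

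Thus, for the constant $\rho_1$ and all large $n$,
$$\mathrm{rank}_+S_{\rho_1}\le e^{(\lambda+3\eta)n/\rho_1}.$$

Now apply Lemma 5 once more, with $\lfloor\rho/\rho_1\rfloor$ parts and no restriction on $\alpha(G)$. The size bound for the parts is $n'=(1+o(1))\rho_1n/\rho$, which tends to infinity. We obtain
$$\mathrm{rank}_+S_\rho\le\rho\,e^{(\lambda+3\eta)n'/\rho_1}+n^2=e^{(\lambda+3\eta+o(1))n/\rho}.$$
Since $\eta$ was arbitrary, the theorem follows. □

## 4 Open Questions

**Question 11.** *What is the exponent of the universal stable set problem for a fixed $\rho>1$?* Theorem 7 shows that it is at least $c(\rho)$, with equality when the stability number is restricted to $o(n)$. Our bounds for unrestricted graphs meet only as $\rho\to\infty$.

**Question 12.** *Can the dependence on $C$ be removed from Lemma 1?* It does not affect the exponent for $M_\rho$. However, the bound of Braun and Pokutta [2016] holds for arbitrary nonnegative entries at pairs with $|a\cap b|\ge2$, and ours becomes weaker when those entries are exponentially large.

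**Question 13.** *What is the exponent of $M_\rho$ when $\rho-1$ tends to zero with $n$, for instance when $\rho=1+e^{-\delta n}$?* The transition between the shifted and the unshifted matrix takes place in this regime.
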